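# A Short Proof That Compatible Taggings Yield Visibly Pushdown Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** V-Star, the grammar-inference framework of Jia and Tan, learns a visibly pushdown language without being told its call and return symbols. Its exact-learning guarantee rests on one theorem: every tagging compatible with the nesting patterns of the language makes it visibly pushdown. We prove this theorem in full with one rotation of a string and one application of the pigeonhole principle. We also supply the remaining steps of the character-based guarantee, and derive the token-based analogue of the theorem for finite-state tokenizers.

## 1 Introduction

Input formats such as JSON and XML mark their recursion with explicit delimiters. Visibly pushdown languages (VPLs) [2] model these formats by a *tagging*, which declares each symbol to be a call, a return, or plain. Once the tagging is known, a VPL can be learned from membership and equivalence queries. A black-box program, however, does not disclose its tagging.

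Jia and Tan [9] infer a tagging from *nesting patterns*: pairs of substrings that can be pumped together but not separately. They look for a *compatible* tagging, which leaves an unmatched call in the first substring of every pattern and an unmatched return in the second. This tagging may differ from the oracle's, and the two matchings may even cross. Their main theorem [9, Theorem 4.2] says that it makes the language a VPL nonetheless. It follows that a suitable finite set of seed strings suffices for exact learning.

This paper contributes the following.

1. **A Short Proof:** We prove the main theorem from two short lemmas in Section 4.3. The idea is to label each pending oracle call with a congruence class and a bounded integer. A repeated label would produce a nesting pattern that violates compatibility. The only other ingredient is the standard Proposition 3.1, whose proof we include.
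2. **The Complete Guarantee:** We prove the remaining steps of character-based exact learning. One of them, an iteration bound stated in [9], needs a correction.
3. **Tokens by Reduction:** For finite-state tokenizers, we deduce the token-based theorem from the character-based one.

Our theorems carry the same numbers as their counterparts in [9].

## 2 Related Work

The only earlier proof of the main theorem that we know is that of Jia and Tan [9, Lemma B.3 and Theorem B.2]. We keep their outline, which is to bound the number of unmatched oracle symbols and then apply the congruence criterion of Alur, Kumar, Madhusudan and Viswanathan [1]. Nearly all the work lies in that bound, and our proof of it is what is new. Section 6 compares the two arguments.

Our tools are classical. Rotating a string at its lowest point is the idea of the cycle lemma of Dvoretzky and Motzkin [6]. Jia and Tan also rotate pumped strings, repeatedly, within a descent argument. Bounding the imbalance of a substring by placing it in one fixed context goes back to Knuth's work on parenthesis languages [10]. Berstel and Boasson [4] relate that work to the syntactic congruence. Nesting patterns are a kind of iterative pair, a notion used in the regularity criteria of Boasson [5] and of Ehrenfeucht and Rozenberg [7].

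Learning with a known tagging extends Angluin's $L^*$ [3], and was studied before V-Star by Kumar, Madhusudan and Viswanathan [11] and by Isberner [8]. Appendix A condenses the version in [9], which analyzes counterexamples as Rivest and Schapire do [12]. We claim no novelty for that appendix or for the witness argument of Theorem 4.4, which also appears in [9].

## 3 Background

### 3.1 Taggings and Heights

Fix a finite alphabet $\Sigma$. A *tagging* $t$ partitions $\Sigma$ into calls, returns and plain symbols. The *height* $h_t(w)$ of a string $w$ is its number of calls minus its number of returns. The string is *$t$-well-matched* if it has height $0$ and all its prefixes have height at least $0$. In that case all its suffixes have height at most $0$.

Calls and returns are matched like brackets. A call or return of a substring is *unmatched* in it if it has no match within that substring. Every string consists of its unmatched symbols and of well-matched blocks, possibly empty, around them.

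### 3.2 Visibly Pushdown Automata

A *visibly pushdown automaton* (VPA) is a deterministic finite automaton with a stack over a finite alphabet. It pushes one symbol on a call, pops and reads one symbol on a return, and otherwise does not consult the stack. It rejects if it must pop an empty stack, and accepts if it ends in a final state with an empty stack.

We call $L\subseteq\Sigma^*$ a *$t$-VPL* if a VPA accepts it under the tagging $t$. As in [9], all strings of a $t$-VPL are thus $t$-well-matched. Nondeterministic VPAs and well-matched visibly pushdown grammars define the same languages [2].

A VPA is *single-entry* if its states are divided into a module $0$ and one module for each call, subject to the following rules. Each module has an entry state, and that of module $0$ is initial. A plain symbol keeps the module. A call $a$ pushes the current state together with $a$ and moves to the entry of module $a$. A return moves into the module of the popped state. These are the $k$-SEVPAs used in [9].

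### 3.3 The Congruence Criterion

Given $L$, write $w\equiv w'$ if $uwv\in L\iff uw'v\in L$ for all $u,v\in\Sigma^*$. This equivalence respects concatenation. We write $[w]$ for the class of $w$.

**Proposition 3.1 ([1]).** A language $L$ of $t$-well-matched strings is a $t$-VPL if and only if the $t$-well-matched strings lie in finitely many classes of $\equiv$.

*Proof.* While reading a well-matched string, a VPA neither inspects nor changes the stack contents it started with. The string therefore acts as a map on the finite set of states, and strings with the same map are congruent.

Conversely, take the classes of well-matched strings as states, starting in $[\epsilon]$. In state $[w]$:

- on a plain symbol $c$, go to $[wc]$;
- on a call $a$, push $([w],a)$ and go to $[\epsilon]$;
- on a return $b$, pop $([w'],a)$ and go to $[w'awb]$.

By induction, a well-matched $s$ leads from $[w]$ to $[ws]$. Make the classes contained in $L$ final. ∎

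Using one copy of these states per module shows that every $t$-VPL has a single-entry VPA.

## 4 Exact Learning of a Character-Based VPL

We state the problem in Section 4.1 and recall the case of a known tagging in Section 4.2. Section 4.3 proves the main theorem and then deduces exact learning.

### 4.1 Problem Statement

The oracle holds a language $L$ and a hidden tagging $o$ such that $L$ is an $o$-VPL. A membership query asks whether a string is in $L$. An equivalence query submits a tagging and a VPA, and receives a string that they misclassify if there is one. The learner is also given a finite set $S\subseteq L$ of *seed strings*. It achieves *exact learning* if it finds a tagging and a VPA that accept exactly $L$.

V-Star specifies a tagging by a set of call-return pairs $(a,b)$. It assumes *Unique Pairing*: the calls and returns of $o$ form disjoint pairs, and in strings of $L$ only partners are matched. We need this assumption for the search procedure, but not for the main theorem.

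### 4.2 Learning with a Known Tagging

**Theorem 4.1.** Let $t$ be a known tagging for which $L$ is a $t$-VPL. A minimal single-entry VPA for $L$ can be learned with at most $m$ equivalence queries and $O(m^3|\Sigma|^2+m\log n)$ membership queries. Here $m$ is its number of states and $n$ bounds the lengths of the counterexamples.

The proof is in Appendix A.

### 4.3 Tagging Inference

The next two definitions are those of [9].

**Definition 4.1 (Nesting Patterns).** A *nesting pattern* of $s\in L$ is a factorization $s=uxzyv$, with $x$ and $y$ nonempty, such that

1. $ux^kzy^kv\in L$ for all $k\ge1$, and
2. $ux^kzy^jv\notin L$ for all distinct $k,j\ge0$.

**Definition 4.2 (Compatible Tagging).** A tagging $t$ is *compatible* with a factorization $uxzyv$ if, for some pair $(a,b)$ of $t$, an $a$ is unmatched in $x$ and a $b$ is unmatched in $y$. It is compatible with $S\subseteq L$ if every string of $S$ is $t$-well-matched, with matched symbols forming pairs of $t$, and $t$ is compatible with all nesting patterns of these strings.

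For example, let $L=\{(ag)^n(bd)^n\mid n\ge0\}$ and $o=\{(a,b)\}$. The tagging $t=\{(g,d)\}$ is compatible with $L$, although the two matchings cross in $agbd$.

We use only the following consequence of compatibility with $L$.

> **(C)** Every string of $L$ is $t$-well-matched, and no nesting pattern $uxzyv$ has $x$ or $y$ $t$-well-matched.

**Theorem 4.2 (Main Theorem).** Let $L$ be an $o$-VPL. If $t$ is compatible with $L$, or merely satisfies (C), then $L$ is a $t$-VPL.

The next two lemmas assume the hypotheses of the theorem.

**Lemma 4.1 (Rotation).** Every nesting pattern $uxzyv$ has $h_t(x)\ne0$.

*Proof.* Suppose $h_t(x)=0$. Write $x=pq$, where $p$ is a prefix of least height. Then $qp$ is $t$-well-matched. Indeed, its height is $0$, a prefix $q'$ of $q$ has height $h_t(pq')-h_t(p)\ge0$, and a longer prefix $qp'$ has height $h_t(p')-h_t(p)\ge0$. But
$$(up)\,(qp)^k\,(qzy)\,y^j\,v=u\,x^{k+1}z\,y^{j+1}v\qquad(k,j\ge0),$$
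so $(up)(qp)(qzy)(y)(v)$ is also a nesting pattern. This contradicts (C). ∎

**Lemma 4.2 (Few Unmatched Symbols).** There is a number $N$ such that every $t$-well-matched substring $w$ of a string $s\in L$ has, under $o$, at most $N$ unmatched calls and at most $N$ unmatched returns.

*Proof.* By Proposition 3.1, the $o$-well-matched substrings of strings of $L$ lie in finitely many classes, say $r$. For each of these classes, fix strings $\alpha,\beta$ such that $\alpha f\beta\in L$ for one, and hence every, $f$ in the class. Let $D$ bound the lengths of the chosen strings $\alpha$, and put $N=r(D+1)$.

An $o$-call unmatched in $w$ has its matching return to the right of $w$ in $s$. Let $f$ be the $o$-well-matched substring from this call to that return, inclusive, and let $\ell$ be the part of $f$ inside $w$. Then
$$-D\le h_t(\ell)\le0 .$$
The upper bound holds because $\ell$ is a suffix of $w$. The lower bound holds because $\alpha\ell$ is a prefix of $\alpha f\beta\in L$, which is $t$-well-matched. Label the call with $([f],h_t(\ell))$. There are at most $N$ labels, so it suffices to show that no label repeats.

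Suppose two calls have the same label, the earlier with strings $f,\ell$ and the later with $f',\ell'$. Both $f$ and $f'$ contain the last position of $w$, so they are nested, and we can write
$$s=ufv,\qquad f=xf'y,\qquad \ell=x\ell' .$$
Equality of the labels gives $xf'y\equiv f'$ and $h_t(x)=0$. The congruence implies $x^kf'y^k\equiv f$, so $ux^kf'y^kv\in L$ for all $k$.

The first call of $f$ is closed only by its last symbol, so $h_o(x)>0$. Also $h_o(y)=-h_o(x)$, since $h_o(f)=h_o(f')=0$. Thus $x$ and $y$ are nonempty. For $k\ne j$, the string $ux^kf'y^jv$ has $o$-height $(k-j)h_o(x)\neq0$ and is not in $L$. So $uxf'yv$ is a nesting pattern with $h_t(x)=0$, contradicting Lemma 4.1.

For returns, reverse all strings and exchange calls with returns in both taggings. This preserves well-matchedness, the number of classes, and (C), so the same argument applies. Take the larger of the two bounds. ∎

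*Proof of Theorem 4.2.* The strings that occur in no string of $L$ are all congruent. By Lemma 4.2, every other $t$-well-matched string is a concatenation of at most $4N+1$ pieces, each a single symbol or an $o$-well-matched string. Such pieces lie in finitely many classes. Since $\equiv$ respects concatenation, so do the $t$-well-matched strings. By Proposition 3.1, $L$ is a $t$-VPL. ∎

It remains to find a compatible tagging. A *$K$-candidate* is a factorization of a seed that satisfies Definition 4.1 for exponents at most $K$. This can be tested by membership queries.

For $K=2,3,\dots$, the procedure **tagInfer** [9, Algorithm 3] starts from the empty tagging and goes through the $K$-candidates. When the current tagging is incompatible with a candidate $uxzyv$, it tries adding each pair $(a,b)$ with $a$ in $x$ and $b$ in $y$. It proceeds if the seeds remain well matched and the tagging is compatible with all candidates taken so far, and it backtracks on failure. It returns the first tagging that gets through all the $K$-candidates.

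**Theorem 4.3 (Termination and Correctness).** Assume Unique Pairing. Let a VPA with $m$ states accept $L$ under $o$, and let $n$ bound the lengths of the seeds. Then **tagInfer** stops at some $K\le\max(n,m+1)$ and returns a tagging compatible with $S$.

The proof is in Appendix B, where we also show that the dependence on $n$, absent from [9], is necessary.

**Theorem 4.4 (Finitely Many Seeds Suffice).** There is a finite $S_0\subseteq L$ such that every tagging compatible with $S_0$ is compatible with $L$.

*Proof.* There are finitely many taggings. For each one that is incompatible with $L$, put into $S_0$ one string of $L$ that witnesses this. ∎

**Corollary 4.5 (Exact Learning).** Under Unique Pairing, V-Star learns $L$ exactly from every finite seed set $S$ with $S_0\subseteq S\subseteq L$.

*Proof.* Theorems 4.3 and 4.4 give a tagging $t$ compatible with $L$. By Theorem 4.2, $L$ is a $t$-VPL, so Theorem 4.1 applies. ∎

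## 5 The Main Theorem for a Token-Based VPL

### 5.1 Problem Statement

A *token* is a regular language of nonempty strings, declared to be a call, a return, or plain. A *tokenizer* cuts strings into pieces belonging to finitely many tokens. The oracle language $L$ now consists of the strings that split into oracle tokens whose sequence lies in a given VPL. All splittings of a string give the same sequence, which is the Tokenization Consistency assumption of [9].

For a tokenizer $\tau$, the *$\tau$-marking* of $s\in L$ attaches the token's name to the first symbol of each call token and to the last symbol of each return token. These marked symbols are calls and returns respectively, and all other symbols are plain. The string $\mathrm{conv}_\tau(s)$ of [9] arises by writing each mark as a separate call before its symbol, or a separate return after it.

The tokenizer is *compatible* with $L$ if the marking of every $s\in L$ is well matched and, for each nesting pattern $s=uxzyv$, some call is unmatched in the marked $x$ and a return paired with it is unmatched in the marked $y$.

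We call $\tau$ *finite-state* if some regular language $R_\tau$ of marked strings contains, for each $s\in L$, the $\tau$-marking of $s$ and no other marking of $s$. This holds, for instance, if each string splits into tokens of $\tau$ in at most one way.

### 5.2 Compatible Tokenizers

**Theorem 5.1.** If $\tau$ is finite-state and compatible with $L$, then $\mathrm{conv}_\tau(L)$ is a VPL.

Appendix C reduces this to Theorem 4.2. The statement in [9] has no finite-state hypothesis, but some restriction on $\tau$ is necessary. The regular language $(ab)^*$ has no nesting patterns. Let $\tau$ cut $(ab)^n$ into call tokens $a$ and return tokens $b$ when $n$ is prime, and into plain tokens $ab$ otherwise. Then $\tau$ is compatible, but the converted language is not even context-free.

## 6 Evaluation

The proof in [9] bounds unmatched symbols by analyzing derivations of an oracle grammar. It is written for a grammar with a single matching rule, and the general case is omitted. It builds a family of strings and contexts, and sets out to show that the strings are pairwise inequivalent. This takes three cases, according to the numbers of unmatched calls and returns in the pumped string. The third case needs a descent through successively shorter substrings, with the comparison repeated at each step.

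Our proof needs no grammar, no family of inequivalent strings, no case comparison and no descent. Cutting at the lowest point finishes the rotation in one step. The inequality $-D\le h_t(\ell)\le0$ reduces the rest to the pigeonhole principle. The argument covers all oracle VPLs at once and never asks which call is paired with which return.

## 7 Future Work

We have not treated the inference of tokens from seeds [9, Lemma 5.1]. The tokenizers produced there consult the oracle while scanning, and it would be useful to know when they are finite-state. It would also be useful to bound the lengths of the strings needed in $S_0$.

## 8 Conclusions

Under a compatible tagging, the first pumped string of a nesting pattern cannot have height zero. A pigeonhole argument then shows that well-matched substrings have boundedly many unmatched oracle symbols. This proves the main theorem of Jia and Tan, and with it their exact-learning guarantee for character-based VPLs.

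## A Proof of the Theorem in Section 4.2

*Proof of Theorem 4.1.* A *test* for module $i$ is a pair $(u,v)$ with $uv$ well matched, where $u=\epsilon$ if $i=0$, and $u$ ends in the call $i$ otherwise. It *separates* $w$ and $w'$ if exactly one of $uwv$ and $uw'v$ is in $L$.

For each module $i$, the learner keeps a set $C_i$ of tests and a set $Q_i$ of well-matched strings, pairwise separated by $C_i$. Initially $Q_i=\{\epsilon\}$, $C_0=\{(\epsilon,\epsilon)\}$ and $C_a=\{(a,b)\mid b\text{ a return}\}$. In any single-entry VPA for $L$, the left part of a test for module $i$ leads to the entry of that module. Separated strings must lead from there to different states of the module. Hence $\sum_i|Q_i|\le m$ at all times.

The *extensions* of $Q_i$ are the strings $qc$ and $qaq'b$, where $q\in Q_i$, $c$ is plain, $a$ is a call, $q'\in Q_a$ and $b$ is a return. While an extension of some $Q_i$ is separated from every member of $Q_i$, add it to $Q_i$. Afterwards, each extension $e$ of $Q_i$ has a unique $\bar e\in Q_i$ from which $C_i$ does not separate it. Submit the automaton built as in Proposition 3.1, with $Q_i$ as module $i$, with $\bar e$ in place of $[e]$, and with final states $Q_0\cap L$.

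A counterexample $s$ is well matched, since either $L$ or the hypothesis contains it. After $j$ symbols of $s$, let the stack be $(q_0,a_1),\dots,(q_{d-1},a_d)$ from the bottom, and let the state be $q_d$. Define $s_j$ as $q_0a_1q_1\cdots a_dq_d$ followed by the unread part of $s$. Then $s_0=s$, while $s_{|s|}\in L$ if and only if the hypothesis accepts $s$. So exactly one of these two strings is in $L$. Binary search finds, with $O(\log n)$ queries, an index $j$ such that exactly one of $s_j$ and $s_{j+1}$ is in $L$.

Reading a call leaves $s_j$ unchanged. Reading any other symbol changes $uev$ into $u\bar ev$, where $e$ is an extension of some $Q_i$ and $(u,v)$ is a test for module $i$. Add this test to $C_i$. Now $e$ is separated from $\bar e$, and hence from all of $Q_i$. Add $e$ to $Q_i$ and repeat.

Each counterexample adds a state, so there are at most $m$ equivalence queries. The last hypothesis accepts $L$ and has at most $m$ states, so it is minimal. There are $O(m^2|\Sigma|)$ states and extensions, each queried in at most $m+|\Sigma|$ tests. Together with the binary searches, this gives the stated bound. ∎

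## B Proof of Termination in Section 4.3

*Proof of Theorem 4.3.* Every nesting pattern of a seed is a $K$-candidate, so any returned tagging is compatible with $S$. We show that the search succeeds for $K=\max(n,m+1)$.

First we show that $o$ is compatible with every $K$-candidate $uxzyv$. Since $ux^K$ is a prefix of a string of $L$ and $|u|<K$, we have $h_o(x)\ge0$.

Suppose $h_o(x)=0$. As in Lemma 4.1, write $x=pq$ with $qp$ $o$-well-matched. The oracle VPA has the same stack after each of the strings $up(qp)^i$, $0\le i\le m$. So its configurations coincide for two exponents $i<i'$. Appending $qzy^{i+1}v$ shows that $ux^{i+1}zy^{i+1}v$ and $ux^{i'+1}zy^{i+1}v$ are both accepted or both rejected. This is impossible for a $K$-candidate.

Thus $h_o(x)\ge1$, and $x^K$ has at least $K$ unmatched calls. In $ux^Kzy^Kv\in L$, these are matched within $zy^Kv$. Since $|zv|<K$, one of them, $a$, is matched with a return $b$ in $y^K$. Then $(a,b)$ is a pair of $o$, this $a$ is unmatched in its copy of $x$, and this $b$ is unmatched in its copy of $y$. Call $(a,b)$ a *witness* for the candidate.

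By Unique Pairing, dropping pairs from $o$ deletes whole matches from each seed and leaves the other matches intact. So every subset of $o$ keeps the seeds well matched, and is compatible with each candidate for which it contains a witness. The branch of the search that always adds a witness therefore succeeds. ∎

*Remark.* Theorem 4.3 of [9] bounds $K$ in terms of $m$ alone, which cannot hold for arbitrary seed sets. Let $L$ consist of all well-matched strings over a call $a$ and a return $b$, and take the seed $a^r\,b\,a\,b^r$. The factorization $u=a^r$, $x=b$, $z=\epsilon$, $y=a$, $v=b^r$ is a $K$-candidate for every $K\le r$. A tagging compatible with it makes $a$ a return, and then the seed is not well matched. So the search fails for all $K\le r$.

## C Proof of the Theorem in Section 5

*Proof of Theorem 5.1.* Consider strings that carry two markings. Let $R$ be the regular set of those whose first marking comes from a splitting into oracle tokens and whose second lies in $R_\tau$. Let $L'$ consist of the members of $R$ whose underlying string is in $L$. The first and second markings define taggings $o$ and $t$ of the doubly marked alphabet.

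The language $L'$ is an $o$-VPL. A nondeterministic VPA guesses the oracle tokens, and checks them and $R_\tau$ with finite automata. Meanwhile it simulates the VPA for token sequences, using the stack at the symbols marked by the oracle. By Tokenization Consistency, it accepts exactly $L'$.

We check (C) for $L'$ and $t$. The second marking of a string of $L'$ is its $\tau$-marking, so the string is $t$-well-matched. Let $uxzyv$ be a nesting pattern of $L'$. Choose $e\ge1$ such that $x^e$ and $y^e$ act idempotently on the states of a deterministic automaton for $R$. Then
$$(ux^e)\,(x^e)^k\,z\,(y^e)^j\,(y^ev)\in R\qquad\text{for all }k,j\ge0 .$$
Within $R$, membership in $L'$ is membership of the underlying string in $L$. Erasing the marks from $(ux^e)(x^e)(z)(y^e)(y^ev)$ therefore gives a nesting pattern of $L$. By compatibility of $\tau$, neither $x^e$ nor $y^e$ is $t$-well-matched, so neither $x$ nor $y$ is.

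By Theorem 4.2, $L'$ is a $t$-VPL. A nondeterministic VPA for $\mathrm{conv}_\tau(L)$ simulates its automaton. It guesses the first marking, and treats each inserted call or return, together with the adjacent symbol that it marks, as one input symbol. ∎
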